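# A note on the cost of special ordered sets in knapsack-based branch-and-cut

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

We determine how hard it is to certify a facet of a zero-one knapsack polytope with $k$ special ordered sets by cuts from ordinary knapsacks. Any valid inequality of any aggregated row may serve as a cut, recursively. One may branch on any split disjunction and on any valid disjunction in the variables of the sets. In this model the worst-case size of a certificate is $(3/2)^{k+o(k)}$.

The upper bound is independent of the number of variables and of the coefficients. The lower bound holds for explicit instances of bit size polynomial in $k$, even when each cut may use $o(k/\log k)$ rows. Without branching, the worst-case number of cuts lies between $(3/2)^{k-o(k)}$ and $O(3^{k/2})$. If each set is given a binary slack variable, one cut suffices.

Key words: knapsack problem, special ordered sets, GUB, facets, branch-and-cut, lower bounds.

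## INTRODUCTION

We study the constraint set

$$
\text{(KS)}\qquad \alpha z\le \alpha_0,\qquad z(K_i):=\sum_{j\in K_i}z_j\le 1\quad(i=1,\dots,k),\qquad z\in\{0,1\}^N,
$$

where the $K_i$ are disjoint and have at least two elements each. Some variables may lie in no set.

Johnson and Padberg [10] had conjectured that all facets of (KS) arise by lifting from ordinary knapsacks. They disproved this with the constraints $5z_1+3z_2+3z_3+z_4+2z_5\le7$ and $z_1+z_2\le1$. Since $5+3>7$, however, their facet still belongs to an ordinary knapsack polytope. Their example thus leaves open how far (KS) lies beyond the reach of ordinary knapsack cuts, on which methods such as that of [2] rely. Classes of inequalities that use the sets are given in [14], [18]. We answer the question in the following model.

Let $w$ be the subvector of $z$ indexed by $K_1\cup\dots\cup K_k$. Let $\mathcal O$ be the set of zero-one vectors $w$ that satisfy the $k$ set constraints.

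A *certificate* for an integral inequality $\pi z\le\pi_0$ is a rooted tree of linear systems. The root consists of the linear relaxation of (KS), including $0\le z\le1$, and the inequality $\pi z\ge\pi_0+1$. The leaves have no real solution. A *row* of a node is a nonnegative combination of its inequalities. By Farkas' lemma, the rows are exactly the inequalities valid for the polytope of the node. Each inner node passes its system to its children, with one of three additions.

1. *An $r$-row cut.* The only child receives an inequality that holds for all $z\in\{0,1\}^N$ satisfying $r$ chosen rows. For $r=1$ this is a *knapsack cut*.
2. *A split.* Two children receive $f(z)\le0$ and $f(z)\ge1$, where $f$ is affine with integer coefficients.
3. *A set branching.* Any number of children each receive a linear system in $w$ alone. Every $w\in\mathcal O$ must satisfy at least one of these systems.

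The *size* of a certificate is its number of nodes. The cuts are the zero-one form of the aggregation cuts of [1]. Chvátal–Gomory cuts are knapsack cuts, and Farkas' lemma, applied to both sides of a split, shows that split cuts are 2-row cuts. Exact lifting over (KS) is not a single step, since it requires solving a problem of type (KS).

**Theorem.**

*(a) Every valid integral inequality for (KS) has a certificate of size at most $8k(3/2)^k+1$ that uses one set branching and knapsack cuts. It also has a certificate of size $O(3^{k/2})$ that uses knapsack cuts only.*

*(b) There is a constant $C$ such that, for every large $k$, an instance of (KS) with $|K_i|=k$ and integers $0<\alpha_j<\alpha_0$ can be constructed in time polynomial in $k$ with the following property. For each $1\le r\le k$, some facet of its convex hull has no certificate with $r$-row cuts, splits and set branchings of size less than*

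$$
(3/2)^k\;2^{-C\,(r\log k\,+\,k\log\log k/\log k)}.
$$

Logarithms are to base 2, and facets are written with coprime integer coefficients.

Superpolynomial lower bounds are known for Chvátal–Gomory cuts [16], split cuts [3], cuts from boundedly many rows [4], and general branching [5], [7]. They rest on monotone real circuits and have the form $\exp(n^c)$ with $c<1$, where $n$ is the number of variables. Closest to our setting is [4], which also gives two inequalities that are hard for Chvátal–Gomory cuts. A single knapsack cut refutes any such pair.

What is new here is the exact exponential rate in the number of sets, with a lower bound that covers unrestricted knapsack cuts and branching together. The constant $3/2$ also occurs in the rectangle covering bound of [11]. We need it for solution sets of linear equations, which requires a different argument. Sections 3 and 4 adapt the lifting method of Garg, Göös, Kamath and Sokolov [6] and its sunflower form [12].

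## 1. THE CERTIFICATES

We use the classical aggregation of equations, see e.g. [15]. If $f_1,\dots,f_L$ are integral affine functions with $|f_l|<B$ on $\{0,1\}^N$, for an integer $B$, then $\sum_l B^lf_l$ vanishes at a zero-one point exactly when all the $f_l$ do.

**Proposition 1.1:** *Let $\pi z\le\pi_0$ be valid for (KS). Suppose the polytope of a node satisfies integral linear equations all of whose zero-one solutions satisfy the set constraints. Then one knapsack cut makes $\pi z\le\pi_0$ valid for that polytope.*

**Proof:** Aggregate the equations to $f(z)=0$ and let $M$ be large. Then $\alpha z+Mf(z)\le\alpha_0$ is a row. A zero-one point satisfying it either has $f(z)\le-1$, or has $f(z)=0$ and is feasible for (KS). In both cases $\pi z+Mf(z)\le\pi_0$. This is the required cut. ∎

In particular, one cut suffices if the set constraints are written as equations with binary slack variables.

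**Proposition 1.2:** *There are at most $4k(3/2)^k$ systems of equations in the sums $z(K_i)$, depending only on $k$, whose zero-one solutions $w$ together form exactly $\mathcal O$.*

**Proof:** Consider the vectors of set sums in $\{0,1\}^k$ that have $h$ zeros, and put $y=\min(h,k-h)$. Choose $y$ disjoint pairs $\{i,i'\}$ at random and impose $z(K_i)+z(K_{i'})=1$ for each pair. Fix the remaining sums at 1 if $h\le k/2$, and at 0 otherwise. Every zero-one solution of this system lies in $\mathcal O$.

A given vector with $h$ zeros satisfies the system with probability $2^y/\binom ky$. Hence $\lceil k\binom ky2^{-y}\rceil$ independent systems miss it with probability at most $e^{-k}<2^{-k}$, and some choice misses no such vector. Summing over $h$ gives at most $2k(3/2)^k+k+1$ systems. ∎

Branching on these systems and applying Proposition 1.1 in each child proves the first half of (a). For the second half we lift cuts from faces, as is done for Chvátal–Gomory cuts in [17], [5].

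**Proposition 1.3:** *Let $f$ be an integral affine function with $f\ge0$ on a polytope $P\subseteq[0,1]^N$. If $s$ knapsack cuts make the face $P\cap\{f=0\}$ empty, then $s+1$ knapsack cuts make $f\ge1$ valid for $P$.*

**Proof:** If $h\le0$ is a row of the face, then $h-Mf\le0$ is a row of $P$ for all large $M$. If $h\le0$ yields the cut $g\le0$, then $h-Mf\le0$ yields the cut $g-Mf\le0$ for large $M$, as the cases $f\le-1$, $f=0$ and $f\ge1$ show. The two cuts agree on the face. After $s$ lifted cuts, $f\ge\eta$ is a row for some $\eta>0$, and it yields $f\ge1$. ∎

Now group the sets in pairs, adding an empty set if $k$ is odd. Let $S=z(K_i)+z(K_{i'})$ for the first pair. Apply Proposition 1.3 in turn to $2-S$, $1-S$ and $-S$, and treat each of the three faces recursively with the next pair.

These faces satisfy $z(K_i)=z(K_{i'})=1$, $S=1$ and $S=0$, respectively. So Proposition 1.1 applies once all pairs are used. The number of cuts for $j$ pairs satisfies $T_0=1$ and $T_j\le3(T_{j-1}+1)$. This completes the proof of (a).

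## 2. EQUATIONS THAT IMPLY THE SET CONSTRAINTS

From now on $k$ is large and $|K_i|=k$, so $w$ has $n=k^2$ components. Define a probability measure $\mu$ on $\mathcal O$ as follows. Independently for each $i$, all variables of $K_i$ are zero with probability $1/3$. Otherwise one of them, chosen uniformly, equals one.

A *slice* is the set of all solutions in $\{0,1\}^n$ of a system of linear equations.

**Proposition 2.1:** *Every slice $A\subseteq\mathcal O$ satisfies $\mu(A)\le(2/3)^k\,2^{O(k\log\log k/\log k)}$.*

**Proof:** Let $A$ be given by $Gw=g_0$. Put $b=\lceil4k/\log k\rceil$ and $H=\sum_{i\le b}\binom ki$, so that $H=2^{O(k\log\log k/\log k)}$.

Choose $e=(e_1,\dots,e_k)$ uniformly from $K_1\times\dots\times K_k$. For $S\subseteq\{1,\dots,k\}$, let $e[S]$ be the incidence vector of $\{e_i:i\in S\}$. Put $\mathcal A_e=\{S:e[S]\in A\}$. Then

$$
\mu(A)=3^{-k}\;\mathbb E\sum_{S\in\mathcal A_e}2^{|S|}. \tag{2.1}
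$$

Call $e$ *rigid on* $T$ if every $e'$ with $Ge'[T]=Ge[T]$ agrees with $e$ in more than $b$ positions of $T$.

Fix $T\subseteq S$ and the components of $e$ outside $T$. The event $S\in\mathcal A_e$ then prescribes the value $Ge[T]$. If one choice with this value is rigid on $T$, all choices with this value agree with it in more than $b$ positions. They therefore have total probability at most $2^kk^{-b}$.

There are $3^k$ pairs $T\subseteq S$. So, except with probability $6^kk^{-b}\le(3/8)^k$, the vector $e$ is rigid on no subset of a member of $\mathcal A_e$. Fix such an $e$. For each of these subsets $T$, choose $e^T$ with $Ge^T[T]=Ge[T]$ such that

$$
U(T)=\{i\in T:e^T_i=e_i\}
$$

has at most $b$ elements.

Fix $S\in\mathcal A_e$. We claim that the map $S'\mapsto\big(S'\setminus S,\;U(S'\cap S)\big)$ is injective on $\mathcal A_e$.

Suppose $S_1\ne S_2$ have the same image, and put $T_1=S_1\cap S$, $T_2=S_2\cap S$. Then $T_1\neq T_2$ and $Ge[T_1]=Ge[T_2]$. We may assume $T_2\not\subseteq T_1$. The vector

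$$
w=e[S\setminus T_1]+e^{T_2}[T_2]
$$

satisfies $Gw=Ge[S]=g_0$. Both summands have a one in $K_i$ exactly when $i\in T_2\setminus T_1$. For these $i$ the two ones are in different places, because $U(T_2)=U(T_1)\subseteq T_1$. So $w$ is a zero-one vector in $A\setminus\mathcal O$, a contradiction.

It follows that $|\mathcal A_e|\le2^{k-|S|}H$ for every $S\in\mathcal A_e$, and hence $\sum_{S\in\mathcal A_e}2^{|S|}\le2^kH$. For the exceptional $e$ this sum is at most $3^k$. By (2.1), $\mu(A)\le(2/3)^kH+(3/8)^k$. ∎

**Proposition 2.2:** *Let $R\subseteq\mathcal O$ be the set of all zero-one solutions of at most $p$ linear inequalities, strict or not. Then*

$$
\mu(R)\le k^{O(p)}\,(2/3)^k\,2^{O(k\log\log k/\log k)}.
$$

**Proof:** We decompose each inequality into equations, following [8]. By [13], a linear inequality is equivalent on $\{0,1\}^n$ to one of the form $f(w)\ge1$, where the coefficients of $f$ are integers of absolute value less than $2^\ell$ and $\ell=O(n\log n)$.

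Obtain $f_h$ by replacing each coefficient $a$ of $f$, including the constant term, by $\lfloor a/2^h\rfloor$. On the cube,

$$
2f_{h+1}\le f_h\le2f_{h+1}+n+1,\qquad f_\ell\le0.
$$

Considering the largest $h$ with $f_h(w)\ge1$ shows that $\{f\ge1\}$ is the union of the slices $\{f_h=j\}$ with $0\le h<\ell$ and $1\le j\le n+1$. Thus $R$ is a union of $k^{O(p)}$ slices, and Proposition 2.1 applies to each. ∎

## 3. THE INSTANCE

We construct an equation $\alpha z=\alpha_0$ that forces $w\notin\mathcal O$. Its other variables will turn out to be of no use to a small certificate. Put

$$
\lambda=2k,\qquad d=\lambda+1,\qquad W=(k+1)d.
$$

We start from a parity system of Tseitin's type. Take a grid graph with $W+1$ columns. For each pair $\{j,j'\}$ contained in a set $K_i$, the grid has $W+1$ horizontal paths, called *tracks*, labelled by that pair.

Each edge carries a bit. Each track carries one further bit $\chi$, attached to its first vertex. Let $u\in\{0,1\}^t$ list all these bits, so that $t=k^{O(1)}$. The formula $\Phi(u,w)$ requires the following.

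- The bits at each vertex have even sum, except at one fixed vertex, where the sum is odd.
- If a track labelled $\{j,j'\}$ has $\chi=1$, then $w_j=1$ and $w_{j'}=1$.

We write $\Phi$ as a conjunction of clauses, each with at most four literals from $u$ and at most one from $w$.

A partial assignment to $u$ leaves a track *untouched* if it assigns none of the track's edges and not its bit $\chi$. Call the assignment *good* if it assigns at most $W$ bits and has a completion in which every $\chi$ is 0 and the parity condition fails at exactly one vertex, lying on an untouched track.

**Proposition 3.1:**

*(i) If $\Phi(u,w)$ holds, then $w\notin\mathcal O$.*

*(ii) The empty assignment is good, and so is every restriction of a good assignment.*

*(iii) A good assignment of fewer than $W$ bits has a good extension to any one further bit.*

*(iv) For every zero-one $w\notin\mathcal O$, every good assignment extends to some $u$ satisfying $\Phi(u,w)$.*

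**Proof:** Summing the parity conditions shows that some $\chi$ equals 1, which gives (i). For (ii), complete the empty assignment by zeros, and note that restricting an assignment preserves untouched tracks.

A good assignment leaves all vertical edges of some column unassigned. The untouched tracks are therefore connected by unassigned edges. By flipping the bits along a path, we can move the failing vertex of the completion to any vertex of any untouched track.

For (iii), move it to a track that the new bit also leaves untouched, and read off the value of that bit. For (iv), choose $j\ne j'$ in one set with $w_j=w_{j'}=1$. Some track with this label is untouched. Move the failure to its first vertex and set its bit $\chi$ to 1. ∎

The bits $u_a$ will not be variables of the knapsack. Each is represented by a *table* $x_{a,1},\dots,x_{a,m}$ and a *pointer* $\rho_a\in\{1,\dots,m\}$. Write $x_\rho=(x_{a,\rho_a})_{a\le t}$. Define

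$$
\Gamma=\big(2^\lambda(m^t2^n+1)+1\big)^{\lambda+1}(2m+1)^t,\qquad
\varepsilon=\frac{2^{-t-1}}{\Gamma},\qquad
\kappa=\lceil8t\ln(2/\varepsilon)\rceil .
$$

Since $\kappa\le k^{O(1)}\log m$, we can fix $m=k^{O(1)}$ with

$$
m\ge64\,t\kappa. \tag{3.1}
$$

Introduce zero-one variables $w_j$, $x_{a,p}$ and $y_{a,p}$. Impose $\sum_py_{a,p}=1$ for each $a$, so that $y$ encodes $\rho$. For each clause of $\Phi$, and each choice of one position in each of its tables, introduce three zero-one variables:

- $A$, indicating that the chosen entries of $x$ falsify all $u$-literals of the clause;
- $B$, indicating that $y$ selects the chosen positions and that the $w$-literal, if there is one, is false;
- $S$, subject to $A+B+S=1$.

Both $A$ and $B$ are products of at most five factors, each a variable or one minus a variable. We enforce each multiplication $\eta=\xi\xi'$ by an equation $\xi+\xi'=2\eta+\eta'$ with zero-one variables $\eta,\eta'$.

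Finally, give every variable $\xi$ a partner $\bar\xi$ with $\xi+\bar\xi=1$. Let $z$ be the vector of all $N=k^{O(1)}$ variables. Append the redundant equation $\sum_jz_j=N/2$, and aggregate all equations with base $2N$, giving this last one the largest multiplier. The result is

$$
\alpha z=\alpha_0. \tag{3.2}
$$

The last equation dominates the coefficients, so $0<\alpha_j<\alpha_0$. These data and the sets $K_i$ form our instance of (KS).

For an arbitrary triple $(x,\rho,w)$ with $x$ and $w$ zero-one, define $z(x,\rho,w)\in\mathbb Z^N$ by evaluating all products and then solving for the variables $S$ and the partners. The construction has two properties.

**(P1)** The zero-one solutions of (3.2) are exactly the vectors $z(x,\rho,w)$ for which $\Phi(x_\rho,w)$ holds.

**(P2)** Each component of $z(x,\rho,w)$ is a function of $x$ plus a function of $(\rho,w)$. The second function involves at most one component of $w$, so it is affine in $w$ for fixed $\rho$.

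By (P1) and Proposition 3.1(i), the inequality $\alpha z\le\alpha_0-1$ is valid for (KS).

## 4. THE LOWER BOUND FOR FACETS

**Proposition 4.1:** *Let $r\le k$ and $q=\max(r,2)$. Suppose $\alpha z\le\alpha_0-1$ has a certificate of size $s\le2^k$ with $r$-row cuts, splits and set branchings. Then $\mathcal O$ is a union of at most $6r(N+1)s$ sets, each of which is the set of all zero-one solutions $w$ of at most $q+1$ linear inequalities, strict or not.*

**Proof:** We replace each inequality of the certificate by one in $w$ alone, so that every inference remains correct at all $w\notin\mathcal O$.

*Step 1: normal form.* By Carathéodory's theorem, each row that is used is a combination of at most $N+1$ inequalities. So is the contradiction $1\le0$ at each leaf. Write out the terms and partial sums of these combinations. This gives a tree with at most $6r(N+1)s\le2^\lambda$ *lines* $g(z)\le0$, of three kinds.

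- A *set line* restates a set constraint or an inequality from an earlier set branching.
- An *inferred line* holds at all zero-one solutions of (3.2) that satisfy its *premises*, which are at most $q$ earlier lines on its path. The bounds and the two halves of (3.2) are inferred without premises.
- A *split line* is one of a pair $g\le0$, $1-g\le0$.

Every path ends with the line $1\le0$. At each split, call a side with at least half of the leaves *heavy* and the other side *light*. A path takes at most $\lambda$ light sides.

By (P2), $g(z(x,\rho,w))=\varphi_g(x)+\psi_g(\rho,w)$, with $\psi_g$ affine in $w$. Round each value of $\varphi_g$ up to the nearest element of the set consisting of $\max\varphi_g$ and all numbers $-\psi_g(\rho,w)$. Keep the name $\varphi_g$ for the rounded function. It takes at most $m^t2^n+1$ values, and for all triples

$$
g(z(x,\rho,w))\le0\iff\varphi_g(x)+\psi_g(\rho,w)\le0. \tag{4.1}
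$$

*Step 2: removing rare tables.* Give $x\in\{0,1\}^{tm}$ the uniform distribution. A *pattern* $\sigma$ specifies one position and one bit in each of some of the tables. Its size is the number of tables it uses, and $[\sigma]$ is the set of $x$ that match it.

A *threshold set* is a set $\{\varphi_g\ge\theta\}$ with $\theta$ a value of $\varphi_g$. A *basic set* is the intersection of one set $[\sigma]$ with at most $\lambda+1$ threshold sets. There are at most $\Gamma$ basic sets.

Start with $X^*=\{0,1\}^{tm}$. While some basic set meets $X^*$ in a nonempty set of probability less than $\varepsilon$, delete it from $X^*$. Each basic set is deleted at most once. At the end $\Pr(X^*)>1-2^{-t}$, and

$$
\text{every basic set that meets }X^*\text{ does so in probability at least }\varepsilon. \tag{4.2}
$$

*Step 3: few patterns lower a maximum.* Let $g$ be a line, and let $Y$ be the intersection of $X^*$ with at most $\lambda$ threshold sets. Put

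$$
M_{g,Y}(\sigma)=\max\{\varphi_g(x):x\in Y\cap[\sigma]\},
$$

with value $-\infty$ if the set is empty. We omit the subscripts when they are clear. A pattern $C$ on tables not used by $\sigma$ is *critical* for $\sigma$ if it is inclusion-minimal with $M(\sigma\cup C)<M(\sigma)$.

We claim that at most $(2t\kappa)^j$ critical patterns have size $j$. Otherwise some family $\mathcal F$ of more than $\kappa^j$ of them uses the same tables and the same bits.

Choose a maximal pattern $C_0$ that is contained in at least $\kappa^{-|C_0|}|\mathcal F|$ members of $\mathcal F$. Since $|\mathcal F|>\kappa^j$, we have $h:=j-|C_0|\ge1$. Put

$$
\mathcal G=\{C\setminus C_0:\;C_0\subseteq C\in\mathcal F\}.
$$

By maximality, a pattern of size $i\ge1$ lies in at most $\kappa^{-i}|\mathcal G|$ members of $\mathcal G$.

A random $x$ matches $E=|\mathcal G|2^{-h}$ members of $\mathcal G$ on average. Let $\Delta$ be the sum of $2^{-|C\cup C'|}$ over all ordered intersecting pairs in $\mathcal G$, including equal pairs. Then

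$$
\Delta\le E^2\sum_{i=1}^h\binom hi(2/\kappa)^i\le\frac{4tE^2}{\kappa}.
$$

The required bit in each table is fixed, so matching a member means that it is contained in a random set with independent elements. In this situation Janson's inequality [9, Theorem 2.14] bounds the probability of no match by $\exp(-E^2/(2\Delta))$. This is at most $\exp(-\kappa/(8t))<\varepsilon$.

On the other hand, minimality of critical patterns gives $M(\sigma\cup C_0)=M(\sigma)>-\infty$. So the set $Y\cap[\sigma\cup C_0]\cap\{\varphi_g\ge M(\sigma)\}$ is nonempty, and none of its points matches a member of $\mathcal G$. This contradicts (4.2) and proves the claim.

A *move* adds to $\sigma$ the positions of a critical pattern, with arbitrary bits. At most $(4t\kappa)^j$ moves add $j$ positions. Call $\tau$ *reachable* from $\sigma$ for $(g,Y)$ if it results from zero or more moves. Summing over the compositions of $j$, at most $(8t\kappa)^j$ reachable patterns add $j$ positions to $\sigma$.

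*Step 4: choosing the pointers.* For a line $g$, let $g_1,\dots,g_h$ be the heavy lines of the splits at which the path to $g$, including $g$ itself, takes the light side. Start from $(Y_0,\sigma_0)=(X^*,\emptyset)$. For $i=1,\dots,h$, choose $\sigma_i$ reachable from $\sigma_{i-1}$ for $(g_i,Y_{i-1})$, with $M_{g_i,Y_{i-1}}(\sigma_i)$ finite, and put

$$
Y_i=Y_{i-1}\cap\{\varphi_{g_i}\ge M_{g_i,Y_{i-1}}(\sigma_i)\}.
$$

Any pattern reachable from $\sigma_h$ for $(g,Y_h)$ is called a *record*.

There are at most $2^\lambda$ lines, and at most $2^{j+\lambda}$ ways to divide $j$ among the $h+1$ stages. Hence there are at most $4^\lambda(16t\kappa)^j$ records of size $j$. They do not depend on $\rho$.

A pattern is *aligned* if it uses position $\rho_a$ in each of its tables $a$. For uniformly random $\rho$, a pattern of size $j$ is aligned with probability $m^{-j}$. By (3.1), the expected number of aligned records of size at least $d$ is at most $4^\lambda\sum_{j\ge d}4^{-j}<1$. Fix $\rho$ so that

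$$
\text{every aligned record has size less than }d. \tag{4.3}
$$

We identify aligned patterns with partial assignments to $u$.

*Step 5: the reduced lines.* Going down the tree, we attach to each line a *state* $(Y,\sigma)$ of the form $(Y_h,\sigma_h)$ above. The pattern $\sigma$ will be aligned and good, and $Y$ will meet $[u]$ for every complete assignment $u\supseteq\sigma$. The initial state $(X^*,\emptyset)$ has these properties because $\Pr(X^*)>1-2^{-t}$.

Let $g$ have state $(Y,\sigma)$. Call $\tau$ *admissible* for $g$ if it is aligned, good, reachable from $\sigma$ for $(g,Y)$, and

$$
M_{g,Y}(u)=M_{g,Y}(\tau)\quad\text{for all complete }u\supseteq\tau. \tag{4.4}
$$

We need the following extension property.

**(E)** If $\beta\supseteq\sigma$ is good and $|\beta|\le W-d$, there is an admissible $\tau$ such that $\beta\cup\tau$ is a good assignment.

To see this, start with $\tau=\sigma$. If (4.4) fails, some aligned pattern is critical for $\tau$, and we make the corresponding move. Whatever bits we choose, the result is an aligned record, so its size is less than $d$ by (4.3). Take the bits from $\beta$ where it assigns them. Choose the others by Proposition 3.1(iii), so that $\beta\cup\tau$ stays good. The process ends because $\tau$ grows, and the final $\tau$ is good by Proposition 3.1(ii). This proves (E).

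Taking $\beta=\sigma$ shows that admissible patterns exist. Let $\tau_g$ be one that maximizes $M_{g,Y}$, and let $c_g$ be the maximum. It is finite by the properties of a state. Define the affine function

$$
g^*(w)=c_g+\psi_g(\rho,w).
$$

The state is passed down unchanged except on entering a light side. If $g$ is the heavy line of that split, the light line receives the state

$$
\big(Y\cap\{\varphi_g\ge c_g\},\;\tau_g\big).
$$

By (4.4), this state again has the required properties.

*Step 6: inferences are correct outside $\mathcal O$.* For an inferred line $g$ with premises $f_1,\dots,f_p$, where $p\le q$, put

$$
R_g=\{w\in\{0,1\}^n:\;g^*(w)>0,\;f_1^*(w)\le0,\dots,f_p^*(w)\le0\}.
$$

We show that $R_g\subseteq\mathcal O$. Let $w\notin\mathcal O$ satisfy $f_i^*(w)\le0$ for all $i$.

The pattern $\tau_g$ contains the pattern in the state of each premise. Start from $\tau_g$ and apply (E) once for each premise. This is permitted because the sizes before each application are at most $qd\le W-d$. We obtain a good assignment containing $\tau_g$ and an admissible pattern $\tau_i$ for each $f_i$. By Proposition 3.1(iv), it extends to some $u$ satisfying $\Phi(u,w)$.

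By (4.4), the set $Y$ in the state of $g$ contains an $x$ with $x_\rho=u$ and $\varphi_g(x)=c_g$. The sets in the states decrease along a path, and $x$ matches each $\tau_i$. Therefore $\varphi_{f_i}(x)\le c_{f_i}$ for all $i$.

By (P1) and (4.1), $z(x,\rho,w)$ is a zero-one solution of (3.2) that satisfies all the premises. It therefore satisfies $g\le0$, and (4.1) gives $g^*(w)\le0$. So $w\notin R_g$.

*Step 7: the sets $R_g$ cover $\mathcal O$.* Each constant $c_g$ is the value of $\varphi_g$ at some point of the set in the state of $g$. By (4.1), a line involving only $w$ is therefore equivalent to its reduced form.

Given $w\in\mathcal O$, descend the tree. At a set branching, enter a child whose system $w$ satisfies. All set lines on the path then hold in reduced form.

At a split with heavy line $g$, take the heavy side if $g^*(w)\le0$, and the light side otherwise. In the second case every $x$ in the new state has $\varphi_g(x)\ge c_g$. By (4.1) and integrality, $g(z(x,\rho,w))\ge1$ for all these $x$. Hence the reduced light line holds at $w$.

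The last line $1\le0$ fails in reduced form. The first line $g$ on the path with $g^*(w)>0$ must then be an inferred line, and $w\in R_g$. The proposition follows. ∎

**Proof of Theorem (b):** Let a certificate for $\alpha z\le\alpha_0-1$ have size $s\le2^k$. Propositions 4.1 and 2.2 give

$$
1=\mu(\mathcal O)\le s\,k^{O(r)}\,(2/3)^k\,2^{O(k\log\log k/\log k)}.
$$

So this valid inequality requires a certificate of the stated size.

The convex hull of (KS) contains the origin and all unit vectors, so it has full dimension. Hence $\alpha z\le\alpha_0-1$ is a nonnegative combination of at most $N+1$ facet inequalities $\pi^iz\le\pi^i_0$. Suppose each of them has a certificate of size at most $s'$.

Split successively into $\pi^iz\ge\pi_0^i+1$ and $\pi^iz\le\pi^i_0$. Attach the certificate of the $i$-th facet to the first side, and continue on the second. The last node contains all these facet inequalities together with $\alpha z\ge\alpha_0$, so it has no real solution.

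This is a certificate for $\alpha z\le\alpha_0-1$ of size at most $(N+1)(s'+1)+1$. Since $N=k^{O(1)}$, one of the facets satisfies the bound after an increase of $C$. ∎

The standard form of [10] turns each equality set into an inequality by eliminating a variable. This preserves the polytope up to affine equivalence. By Proposition 1.1 and the theorem, it can nevertheless raise the number of knapsack cuts needed from one to $(3/2)^{k-o(k)}$.

Our instances have exponentially large coefficients, and the bound is exponential in $k$, not in $N$. For certificates without branching, the exact base remains open between $3/2$ and $\sqrt3$.
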